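# Divergence of Resolvent Splitting for Generalized Mixed Equilibrium Problems, with a Characterization of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting schemes that combine generalized resolvents through fixed linear combinations in the dual of a uniformly convex and uniformly smooth Banach space. Suppose the space is complex and not Hilbert, or is an infinite-dimensional real $L^p$ space with $p\ne2$. Then every such scheme that converges for all solvable monotone problems in Euclidean spaces diverges geometrically on the problem of intersecting two suitable subspaces. In every real non-Hilbert space of dimension at least three, every such scheme that uses each resolvent once per step diverges on a strongly monotone mixed equilibrium problem. For suitable starting points, the divergence survives Halpern anchoring. Consequently, in dimension at least three, a convergent scheme using each resolvent once exists exactly when the space is Hilbert, and $L^p[0,1]$, $p\neq2$, admits no convergent scheme of the above form at all.

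## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. Complex spaces are regarded as real spaces by restricting the scalars.

The generalized mixed equilibrium problem asks for $x\in C$ with
$$f(x,y)+\langle y-x,Ax\rangle+\varphi(y)\ge\varphi(x),\qquad\forall y\in C.\tag{1.1}$$
Here $A:C\to E^*$ is continuous and monotone, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction $f$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The case $A=0$ is the mixed equilibrium problem.

The resolvent $T_ru$ is the solution $x$ of (1.1) after $r^{-1}\langle y-x,Jx-Ju\rangle$ is added to the left side. For zero data it is the generalized projection $\Pi_Cu$. Building on Halpern [2], Cholamjiak, Suantai and Cho [1] proved that, if (1.1) is solvable, the iteration
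$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_1+(1-\alpha_n)JT_{r_n}x_n\big)\tag{1.2}$$
converges strongly to a solution whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf r_n>0$.

Iteration (1.2) follows a widely used rule: take a Hilbert space algorithm, use generalized resolvents, and form the linear combinations in $E^*$. However, each step solves a problem containing $f$, $A$ and $\varphi$ together. In Hilbert spaces, the splitting methods of Lions and Mercier [3], Davis and Yin [4], Ryu [5], and Malitsky and Tam [6] treat the terms separately. Applied to the Douglas–Rachford method of [3], the rule gives
$$z_{n+1}=z_n+R_2(2R_1z_n-z_n)-R_1z_n,\qquad z_n\in E^*,\tag{1.3}$$
where $R_1$ and $R_2$ are the mappings $JT_rJ^{-1}$ for $f$ alone and for $\varphi$ alone.

Ma, Xiao and Zhao [7] proposed this type of iteration for Bregman kernels. For entropic matrix scaling, nonconvergent examples are given in [8], which also discusses an earlier example of Ma. Those examples concern a particular method and kernel. Ryu [5] and Malitsky and Tam [6] proved impossibility theorems for whole classes of methods in Hilbert spaces, but their obstruction disappears when enough memory is allowed. On the positive side, Combettes and Nguyen [9] gave a convergent splitting method in reflexive spaces, which uses projections onto adaptively chosen half-spaces.

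We ask whether any choice of fixed coefficients makes the rule work. We allow any finite memory and consider schemes that converge in Euclidean spaces.

1. In complex non-Hilbert spaces, and in infinite-dimensional real $L^p$ spaces with $p\ne2$, **every** such scheme diverges on a feasibility problem for two subspaces (Theorem 3.3).
2. In **every** real non-Hilbert space of dimension at least three, every such scheme that uses each resolvent once diverges on a strongly monotone problem (Theorem 3.6).

In particular, in dimension at least three, the Douglas–Rachford analogue of the theorem of [1] holds only in Hilbert spaces (Corollary 3.7). Section 4 gives explicit examples.

## 2. Preliminaries and Lemmas

For a maximal monotone operator $M:E\rightrightarrows E^*$ and $r>0$, put
$$R_{rM}=J(J+rM)^{-1}.$$
This is a continuous single-valued self-mapping of $E^*$. If $0\in M0$, then $\|R_{rM}u\|\le\|u\|$. For the normal cone operator $N_C$ it equals $J\Pi_CJ^{-1}$.

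A mixed equilibrium problem defines two maximal monotone operators (see [10] for the first):
$$M_1x=\{\xi:f(x,y)\ge\langle y-x,\xi\rangle\ \ \forall y\in C\},\qquad M_2=\partial\varphi.$$
Here $M_1$ is empty and $\varphi=+\infty$ outside $C$. Their resolvents are the mappings in (1.3), and each zero of $M_1+M_2$ solves the problem.

**Definition 2.1.** A *scheme* acts on states $z\in(E^*)^m$ by finitely many *calls*
$$\eta_k=R_{r_kM_{i(k)}}u_k,\qquad k=1,\dots,\ell.$$
The numbers $r_k>0$ and indices $i(k)\in\{1,2\}$ are fixed. Each $u_k$ is a fixed real linear combination of the components of $z$ and of $\eta_1,\dots,\eta_{k-1}$. The components of the new state $\mathcal Tz$, and an output $\mathcal Sz\in E^*$, are fixed real linear combinations of the components of $z$ and of $\eta_1,\dots,\eta_\ell$.

A scheme is a list of coefficients, so it can be run in any space. Call $k$ returns the point
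$$(x_k,v_k)=\big(J^{-1}\eta_k,\ (u_k-\eta_k)/r_k\big)$$
of the graph of $M_{i(k)}$. The result of the call is unchanged if this operator is replaced by another maximal monotone operator whose graph contains $(x_k,v_k)$.

**Definition 2.2.** Following [5], a scheme is *convergent in $E$* if, for all maximal monotone $M_1,M_2$:

- (S1) $J^{-1}\mathcal Sz$ is a zero of $M_1+M_2$ whenever $\mathcal Tz=z$;
- (S2) if $M_1+M_2$ has a zero, every orbit of $\mathcal T$ converges weakly to a fixed point.

A scheme is *frugal* if it calls each operator once. We call it *coherent* if, at every fixed point of every problem on $\mathbb R$, all calls of $M_1$ return the same point of its graph. Frugal schemes are coherent.

The Halpern-type iteration of a scheme is
$$z_{n+1}=\alpha_nu+(1-\alpha_n)\mathcal Tz_n,\qquad 0\le\alpha_n<1.\tag{2.1}$$

**Definition 2.3.** A scheme *diverges on* $(M_1,M_2)$ if there are a nonempty open cone $\mathcal K\subset(E^*)^m$ and $\bar\alpha\in(0,1)$ with the following property. In each case below, (2.1) satisfies $\liminf\|z_n\|^{1/n}>1$, and the points $x_k$ returned during the iteration form an unbounded set.

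- (D1) $u=z_1\in\mathcal K$ and $\sup\alpha_n\le\bar\alpha$. This includes $\alpha_n\equiv0$.
- (D2) $u$ is arbitrary, $\alpha_n\to0$, and $z_1=tz$, where $z\in\mathcal K$ and $t$ is sufficiently large, depending on $z$, $u$ and $\{\alpha_n\}$.

We use two classical results.

**Lemma 2.4** (James [11]). *If $\dim E\ge3$ and $E$ is not Hilbert, then Birkhoff orthogonality in $E$ is not symmetric. That is, there are unit vectors $w,y$ with $\langle y,Jw\rangle=0\ne\langle w,Jy\rangle$.*

**Lemma 2.5** (see [12, Chapter II, Sections 1.2 and 2.3]). *Let $G(\varepsilon)$ be a holomorphic matrix function near $0$, and suppose that $G(0)^n\to Q$. The eigenvalues of $G(\varepsilon)$ that tend to $1$ are given by convergent Puiseux series $1+\mu\varepsilon+o(\varepsilon)$. Here $\mu$ runs, with multiplicity, through the eigenvalues of $QG'(0)Q$ on the range of $Q$.*

When a scheme is said to converge in $\mathbb R^d$, the norm is Euclidean.

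**Lemma 2.6.** *If $E^*$ has a subspace $Y$ isometric to $\mathbb R^d$, then a scheme convergent in $E$ is convergent in $\mathbb R^d$.*

*Proof.* Let $\iota:Y\to E^*$ be the inclusion and identify $Y^*$ with $Y$. Let $M$ be maximal monotone on $Y$. Then $\iota M\iota^*$ is maximal monotone on $E$. Indeed, if $(x,\xi)$ is monotonically related to its graph, then $\xi$ annihilates $\ker\iota^*$, so $\xi\in Y$, and maximality of $M$ applies.

For $\eta\in Y$ we have $\iota^*J^{-1}\eta=\eta$. Hence the resolvents of $\iota M\iota^*$ agree on $Y$ with those of $M$. Finally, the zeros of $\iota(M_1+M_2)\iota^*$ are the preimages of the zeros of $M_1+M_2$ under the surjection $\iota^*$. Thus (S1) and (S2) pass to $Y$. ∎

Let $X\subset E$ be a finite-dimensional subspace. Its duality mapping is $x\mapsto Jx|_X$. A maximal monotone operator $M$ on $X$ extends to the maximal monotone operator $x\mapsto\{\xi\in E^*:\xi|_X\in Mx\}$ on $E$, which is empty outside $X$. Restriction of functionals to $X$ intertwines the resolvents of the two operators. It therefore intertwines the runs of any scheme in $E$ and in $X$.

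Call a positively homogeneous self-mapping $\mathcal T$ of a finite-dimensional normed space *expanding* if there are a nonempty open cone $\mathcal K$ not containing $0$, a function $W$ comparable to the norm on $\mathcal K$, and constants $\gamma>0$ and $\lambda>1$ such that
$$z\in\mathcal K,\quad|z^+-\mathcal Tz|\le\gamma|z|\quad\Longrightarrow\quad z^+\in\mathcal K,\quad W(z^+)\ge\lambda W(z).\tag{2.2}$$
This property survives positively homogeneous perturbations that are small on the unit sphere.

A linear mapping with spectral radius greater than one is expanding. To see this, write $z=z_++z_-$, where $z_+$ is the component belonging to the eigenvalues of largest modulus. In adapted norms, take $\mathcal K=\{|z_-|<|z_+|\}$ and $W(z)=|z_+|$.

**Lemma 2.7.** *Let a scheme be convergent in $\mathbb R$. If its mapping $\mathcal T$ is expanding for two operators on $X$, then the scheme diverges on their extensions to $E$.*

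*Proof.* It suffices to work in $(X^*)^m$ and take the preimage of the cone. Put $\pi_n=\prod_{k<n}(1-\alpha_k)$ and $\hat z_n=z_n/\pi_n$. By homogeneity,
$$\hat z_{n+1}=\mathcal T\hat z_n+\alpha_nu/\pi_{n+1}.\tag{2.3}$$
By (2.2) and induction, there is a constant $c>0$ such that $|\hat z_n|\ge c\lambda^{n-1}|z_1|$ for all $n$, provided that $z_1\in\mathcal K$ and
$$\alpha_n|u|\le c\gamma\lambda^{n-1}\pi_{n+1}|z_1|,\qquad\forall n\ge1.$$
In case (D1), this holds if $(1-\bar\alpha)\lambda>1$ and $\bar\alpha\le c\gamma(1-\bar\alpha)$. In case (D2), it holds for large $t$, because $\pi_n^{1/n}\to1$. In both cases $z_n$ grows geometrically.

Write $\mathcal Tz=Tz+\sum_ks_k\eta_k$, with a scalar matrix $T$ and scalar columns $s_k$. Condition (S2) for $M_1=M_2=N_{\{0\}}$ shows that the powers of $T$ are bounded. If the returned points were bounded, (2.1) would therefore give $|z_n|=O(n)$, a contradiction. ∎

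## 3. Main Results

For two Euclidean lines at angle $\vartheta$, the Douglas–Rachford operator has eigenvalues $e^{\pm i\vartheta}\cos\vartheta$ (see [13]). We first show that every convergent scheme has an eigenvalue that moves to first order in the angle. We then show that a complex non-Hilbert norm makes the angle nonreal.

For small $t\in\mathbb C$, consider the idempotents
$$P_1(t)=\frac1{1-t^2}\begin{pmatrix}1&-t\\t&-t^2\end{pmatrix},\qquad P_2=\begin{pmatrix}1&0\\0&0\end{pmatrix}.\tag{3.1}$$
Given a scheme, let $G(t)$ be the linear mapping on $(\mathbb C^2)^m$ obtained by using $P_1(t)$ in every call of $M_1$ and $P_2$ in every call of $M_2$.

**Proposition 3.1.** *If the scheme is convergent in $\mathbb R^4$, there is a real $\mu\ne0$ such that $G(t)$ has an eigenvalue $1+\mu t+o(t)$ as $t\to0$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $M_2=N_{\mathbb C\times\{0\}}$, whose resolvent is $P_2$. For $s,t\in\mathbb C$ and $c\in\mathbb C^2$, define $M_1$ as a partial inverse in the sense of Spingarn [14]:
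$$(v_1,v_2)\in M_1(x_1,x_2)\iff\begin{pmatrix}v_1\\x_2\end{pmatrix}=\begin{pmatrix}s&t\\t&s\end{pmatrix}\begin{pmatrix}x_1\\v_2\end{pmatrix}-c.\tag{3.2}$$
If $\operatorname{Re}s\ge|\operatorname{Re}t|$, this is a monotone affine graph of real dimension four, so it is maximal monotone. The sum $M_1+M_2$ has a zero exactly when $c$ lies in the range of the matrix in (3.2).

For $(s,t)$ in a small bidisc about $0$, each equation $x+r_kv=u$, $v\in M_1x$, has a unique solution. This solution is complex affine in $u$ and holomorphic in $(s,t)$. Hence
$$\mathcal Tz=G(s,t)z+g(s,t,c),$$
where $G$ and $g$ are holomorphic and $g(s,t,0)=0$. For $s=0$ and $c=0$ the solution is $x=P_1(t)u$, so $G(0,t)=G(t)$. By (S2) with $c=0$,
$$\text{the powers of }G(s,t)\text{ converge whenever }\operatorname{Re}s\ge|\operatorname{Re}t|.\tag{3.3}$$

Let $Q=\lim G(0,0)^n$. Let $G_1$ and $G_2$ be the restrictions of $Q\,\partial_sG(0,0)\,Q$ and $Q\,\partial_tG(0,0)\,Q$ to the range of $Q$. For real $s,t$, apply Lemma 2.5 to $G(\varepsilon s,\varepsilon t)$. Since (3.3) holds for imaginary $\varepsilon$ of both signs, every eigenvalue of $sG_1+tG_2$ is real. It therefore suffices to prove that $G_2$ is not nilpotent. Suppose that it is.

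*Step 1. The spectrum of $G_1+tG_2$ does not depend on $t\in\mathbb R$.* This is a standard fact about hyperbolic polynomials [15], with the following short proof. The function $\operatorname{tr}\big((G_1+tG_2)^2\big)$ is nonnegative. It is affine because $\operatorname{tr}(G_2^2)=0$, so it is constant. The eigenvalues are therefore bounded. The coefficients of the characteristic polynomial are then bounded polynomials in $t$, and hence are constant. Let $d\ge0$ be the common algebraic multiplicity of the eigenvalue $0$.

*Step 2. For some $\varepsilon>0$,*
$$\operatorname{rank}\big(I-G(\varepsilon,\varepsilon t)\big)\le2m-d\quad(0\le t\le1),\quad\text{with equality at }t=1.\tag{3.4}$$
Fix $t\in[0,1]$. Then (3.3) applies to $G(\varepsilon,\varepsilon t)$ for all small $\varepsilon$ with $\operatorname{Re}\varepsilon\ge0$. Consider a branch in Lemma 2.5 with $\mu=0$. If it is not identically $1$, it has the form $1+a\varepsilon^q+o(\varepsilon^q)$ with $a\ne0$ and $q>1$. On the right half-plane, the argument of $a\varepsilon^q$ covers an interval of length greater than $\pi$. So the branch has modulus greater than one along some ray, contrary to (3.3).

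Thus $1$ has algebraic multiplicity exactly $d$ for small $\varepsilon\ne0$. By analytic continuation of the characteristic polynomial, the multiplicity is at least $d$ for every $\varepsilon$ in the disc. Now fix $\varepsilon>0$ for which it is exactly $d$ at $t=1$. By (3.3), the algebraic and geometric multiplicities of $1$ agree. This gives (3.4).

*Step 3.* Take $c=(1,0)$. For $0\le t<1$ the problem is solvable, so $\mathcal T$ has a fixed point. Hence the augmented matrix
$$\big[\,I-G(\varepsilon,\varepsilon t)\ \big|\ g(\varepsilon,\varepsilon t,c)\,\big]$$
has rank at most $2m-d$. By continuity this remains true at $t=1$, and then (3.4) shows that $\mathcal T$ has a fixed point at $t=1$. But that problem has no solution, since $c\notin\mathbb C(1,1)$. This contradicts (S1). ∎

In a smooth complex normed space, let
$$[y,x]=\langle y,Jx\rangle-i\langle iy,Jx\rangle$$
be the semi-inner product [16]. It is complex linear in $y$ and conjugate homogeneous in $x$. It also satisfies $[x,x]=\|x\|^2$ and $|[y,x]|\le\|x\|\|y\|$. For nonzero $x,y$, put
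$$\sigma(x,y)=1-\frac{[x,y][y,x]}{\|x\|^2\|y\|^2}.$$
This number depends only on the complex lines through $x$ and $y$. It vanishes when they coincide, and $\operatorname{Re}\sigma\ge0$.

**Proposition 3.2.** *Let $Z$ be a smooth, strictly convex, non-Hilbert complex space of complex dimension two. There are $c>0$ and a sequence of pairs of unit vectors for which $\sigma\ne0$, $\sigma\to0$ and $|\operatorname{Im}\sigma|\ge c|\sigma|$.*

*Proof.* Otherwise $\operatorname{Im}\sigma=o(|\sigma|)$ as $\sigma\to0$, uniformly over all pairs. Put
$$\Delta(x,y)=[y-x,y]-[y-x,x].$$
Let $\|x\|=1$, let $y$ be close to $x$, and write $a=[y,x]$ and $\|y\|^2=|a|^2(1+\nu)$. Then $\nu\ge0$ and $|1-\sigma|^2\le(1+\nu)^{-1}$, so $\nu=O(|\sigma|)$. Since $[x,y]=\bar a(1+\nu)(1-\sigma)$,
$$\Delta(x,y)=|a-1|^2+\nu\bar a(a-1)+\bar a(1+\nu)\sigma=|a-1|^2+\sigma+o(|\sigma|).$$
Thus $\operatorname{Im}\Delta=o(\operatorname{Re}\Delta)$ as $y-x\to0$. By homogeneity, this is uniform for $x$ in compact subsets of $Z\setminus\{0\}$.

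Suppose that the segment from $x$ to $y$ avoids $0$, and put $x_k=x+k(y-x)/n$. By telescoping,
$$\Delta(x,y)=n\sum_{k=0}^{n-1}\Delta(x_k,x_{k+1}).$$
Letting $n\to\infty$ gives $\operatorname{Im}\Delta(x,y)=0$. By continuity, $\operatorname{Im}([x,y]+[y,x])=0$ for all $x,y$. Replacing $y$ by $iy$ yields $\langle x,Jy\rangle=\langle y,Jx\rangle$. This is then an inner product inducing the norm, a contradiction. ∎

**Theorem 3.3.** *Suppose that $E$ contains real-linear copies, with distortion arbitrarily close to one, of a space $Z$ as in Proposition 3.2. This holds if $E$ is a complex non-Hilbert space, or an infinite-dimensional real $L^p$ space with $1<p<\infty$, $p\ne2$.*

*Then, for every scheme convergent in $\mathbb R^4$, there are subspaces $L_1,L_2\subset E$ of real dimension two, with $L_1\cap L_2=\{0\}$, such that the scheme diverges on $(N_{L_1},N_{L_2})$.*

*The scheme also diverges on a mixed equilibrium problem on $C=L_1+L_2$ with $f(x,y)=\psi(y)-\psi(x)$, where $\psi$ and $\varphi$ are convex quadratic forms with positive definite sum.*

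*Proof.* We first work in $Z$. Take a pair $e_1,e_2$ from Proposition 3.2 and put $L_j=\mathbb Ce_j$. Give $\xi\in Z^*$ the coordinates $\xi_1,\xi_2\in\mathbb C$ defined by
$$\langle\zeta e_j,\xi\rangle=\operatorname{Re}(\bar\zeta\xi_j),\qquad\zeta\in\mathbb C.$$
Minimizing $|\zeta|^2/2-\operatorname{Re}(\bar\zeta\xi_j)$ shows that $\Pi_{L_j}J^{-1}\xi=\xi_je_j$. The $k$th coordinate of $J(\xi_je_j)$ is $\xi_j\overline{[e_k,e_j]}$. So the two resolvents are complex linear:
$$R_1=\begin{pmatrix}1&0\\\overline{[e_2,e_1]}&0\end{pmatrix},\qquad R_2=\begin{pmatrix}0&\overline{[e_1,e_2]}\\0&1\end{pmatrix}.$$
They are rank-one idempotents, and $\operatorname{tr}(R_1R_2)=1-\bar\sigma$.

A pair of rank-one idempotents on $\mathbb C^2$ is determined up to simultaneous similarity by this trace, provided that the trace is neither $0$ nor $1$. Indeed, one can use the basis $b,R_2b$, where $b$ spans the range of $R_1$. Since $\operatorname{tr}(P_1(t)P_2)=1/(1-t^2)$, the mapping $\mathcal T$ is similar to $G(t)$ for either root of
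$$t^2=-\frac{\bar\sigma}{1-\bar\sigma}.\tag{3.5}$$

Along the sequence of Proposition 3.2, $t\to0$ and eventually $|\operatorname{Re}t|\ge c'|t|$ for some $c'>0$. Choose the root with $\mu\operatorname{Re}t>0$. Far enough along the sequence, the eigenvalue $1+\mu t+o(t)$ of Proposition 3.1 has modulus greater than one. For such a pair, $\mathcal T$ is expanding.

Keep these subspaces fixed. The copies of $Z$ in $E$ induce smooth, strictly convex norms on $Z$ that converge to its own norm. Their duality mappings converge uniformly on bounded sets [17, Theorem 25.7]. So do the minimizers of $\|x\|^2/2-\langle x,u\rangle$ over $L_j$, by compactness and uniqueness. The corresponding homogeneous mappings $\mathcal T$ thus converge uniformly on the unit sphere, and are eventually expanding. Lemmas 2.6 and 2.7 give the first conclusion.

For the second, let $\psi$ and $\varphi$ be $\beta$ times the squared distances to $L_1$ and $L_2$ in an auxiliary Euclidean norm on $C$. As $\beta\to\infty$, their resolvents converge uniformly on bounded sets to those of $N_{L_1}$ and $N_{L_2}$. The same perturbation argument applies.

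It remains to check the listed spaces. In the complex case, let $Z$ be the complex span of two vectors violating the parallelogram law. In the real case, let $Z$ be complex $\ell_p^2$. Up to a constant factor,
$$(\zeta_1,\zeta_2)\longmapsto\big(\operatorname{Re}(\zeta_1e^{i\omega}),\operatorname{Re}(\zeta_2e^{i\omega})\big)$$
is an isometry into the real $L^p$ space of two circles. Riemann sums give almost isometric embeddings into real $\ell_p^n$. Every infinite-dimensional $L^p$ space contains each $\ell_p^n$ isometrically. ∎

A general real space need not contain such complex subspaces. We treat it by a nonlinear construction, which needs two more propositions.

Let $\mathcal I$ be the set of calls of $M_1$. It is nonempty for a convergent scheme. For $j\in\{0,1\}$, replace each resolvent of $M_2$ by multiplication by $j$. On $\mathbb R$, this corresponds to $M_2=N_{\{0\}}$ when $j=0$ and to $M_2=0$ when $j=1$. Eliminating these calls gives
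$$\mathcal Tz=T_jz+\sum_{k\in\mathcal I}s_{jk}\eta_k,\qquad u_k=r_kb_{jk}z+\sum_{l\in\mathcal I,\ l<k}c_{jkl}\eta_l\quad(k\in\mathcal I),\tag{3.6}$$
with real matrices $T_j$, columns $s_{jk}$ and rows $b_{jk}$.

**Proposition 3.4.** *Let the scheme be coherent and convergent in $\mathbb R$. Then $Q_j=\lim T_j^n$ exists, the row $b_j=b_{jk}Q_j$ does not depend on $k$, and*
$$b_1=0,\qquad\kappa:=-b_0\sum_{k\in\mathcal I}s_{0k}>0.$$

*Proof.* Take $M_1=N_{\{0\}}$. For either $j$, the unique solution is $0$ and $\mathcal T=T_j$. So $Q_j$ exists. At a fixed point $z$, call $k$ returns $(0,b_{jk}z)$. Coherence shows that $b_{jk}Q_j$ is independent of $k$.

Let $j=1$, let $z=Q_1z$, and put $v=b_1z$. The output at $z$ is $0$. Replacing $M_1$ by $x\mapsto x+v$ changes no call, so $z$ remains a fixed point with output $0$. The unique solution is now $-v$. Hence $v=0$, and so $b_1=0$.

Let $j=0$ and $M_1=N_{\{1\}}$. This problem has no solution. With $s=\sum_ks_{0k}$, its orbit from $0$ satisfies
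$$z_{n+1}=T_0z_n+s,\qquad z_n=nQ_0s+O(1).$$
At step $n$, the calls of $M_1$ return points $(1,-n\kappa+O(1))$. If $\kappa\le0$, all these points lie in $\{1\}\times[-c,\infty)$ for some $c$. The same sequence is then an orbit for $M_1=N_{(-\infty,1]}-c$, for which the problem is solvable. By (S2) the sequence converges. Its limit is a fixed point for the unsolvable problem, contrary to (S1). ∎

Now suppose that $E$ is not Hilbert and $\dim E\ge3$. Let $X$ be a three-dimensional subspace containing the two vectors of Lemma 2.4, and write $J$ for its duality mapping. Choose coordinates $x=(y,t)\in\mathbb R^2\times\mathbb R$ in which $w=(0,1)$ and $\ker Jw=\mathbb R^2\times\{0\}$.

Put $h=\|\cdot\|^2/2$. In the dual coordinates, $J=(J_1,J_2)=(\nabla_yh,\partial_th)$, and
$$J_1(0,t)=0,\qquad J_2(\cdot,0)\text{ is odd and not identically zero}.\tag{3.7}$$
Let $\Omega$ be the counterclockwise rotation of $\mathbb R^2$ by a right angle.

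**Proposition 3.5.** *There are $\delta,c>0$ and functions $\theta,U:\mathbb R^2\to\mathbb R$, positively homogeneous of degree one and $C^1$ away from $0$, such that for $y\ne0$,*
$$U(y)>0,\qquad\nabla U(y)\cdot(\Omega-\delta I)J_1(y,\theta(y))\ge cU(y).\tag{3.8}$$

*Proof.* Parametrize the $C^1$ curve $\Gamma=\{y:h(y,0)=1\}$ by the polar angle $\omega$. By (3.7), $J_2(\cdot,0)$ has mean zero on $\Gamma$ with respect to $\omega$. Let $\theta_0$ be a periodic primitive of this function, extended homogeneously to the plane. Then
$$\oint_\Gamma J_2(y,0)\,d\theta_0>0,\tag{3.9}$$
since this integral equals $\int_0^{2\pi}J_2(y,0)^2\,d\omega$.

For $\tau\ge0$, put
$$V_\tau(y)=\Omega J_1(y,\tau\theta_0(y)),\qquad H_\tau(y)=h(y,\tau\theta_0(y)),$$
and let vector fields act on functions by differentiation. Because $J_1\cdot\Omega J_1=0$,
$$V_\tau H_\tau=\tau J_2(y,\tau\theta_0(y))\,V_\tau\theta_0.$$
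Hence, uniformly for $y\ne0$ as $\tau\to0$,
$$V_\tau\log H_\tau=\tau(g+o(1)),\qquad g=\frac{J_2(y,0)\,V_0\theta_0}{h(y,0)}.$$

The field $V_0$ is tangent to $\Gamma$, and $V_0\omega=2h(y,0)/|y|^2>0$. So $g/V_0\omega$ is a continuous function of $\omega$ alone, and its mean $a$ is positive by (3.9). Choose a periodic function $\chi$ with $\chi'=a-g/V_0\omega$. Then
$$V_\tau\big(\log H_\tau+\tau\chi(\omega)\big)=\tau\big(aV_0\omega+o(1)\big).$$
For small $\tau>0$, the right side has a positive lower bound. Fix such a $\tau$ and put $\theta=\tau\theta_0$ and $U=H_\tau^{1/2}e^{\tau\chi/2}$. This proves (3.8) with $\delta=0$. By compactness and homogeneity, it persists for small $\delta>0$ after decreasing $c$. ∎

**Theorem 3.6.** *Suppose that $E$ is not Hilbert and $\dim E\ge3$. There are a three-dimensional subspace $C$, a Lipschitz strongly monotone mapping $M:C\to C^*$, and convex quadratic forms $\varphi_\varepsilon$ on $C$, for $\varepsilon>0$, with the following properties. The mixed equilibrium problem with data*
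$$f_\varepsilon(x,x')=\varepsilon^{-1}\langle x'-x,Mx\rangle,\qquad\varphi_\varepsilon,$$
*has the unique solution $0$. Every coherent scheme convergent in $\mathbb R$ diverges on this problem for all sufficiently small $\varepsilon$, the threshold depending on the scheme.*

*Proof.* *Step 1. The problem.* Take $C=X$ and $D=\delta I-\Omega$, and define $B:X^*\to X$ by
$$B(v,s)=\big(Dv,\ \theta(Dv)+\Lambda s\big).$$
Let $l$ be a Lipschitz constant of $\theta\circ D$. The monotonicity pairing of $B$ at two points is at least
$$\delta|\Delta v|^2-l|\Delta v||\Delta s|+\Lambda|\Delta s|^2.$$
Fix $\Lambda>l^2/(4\delta)$. Then $B$ is Lipschitz, strongly monotone and positively homogeneous, and so is $M=B^{-1}$.

By (3.7), we can choose $\beta_\varepsilon\ge1/\varepsilon$ such that $|J_1(y,t)|\le\varepsilon^2$ whenever $\|(y,t)\|\le1$ and $|y|\le\beta_\varepsilon^{-1/2}$. Put $\varphi_\varepsilon(y,t)=\beta_\varepsilon|y|^2/2$. The operator $\varepsilon^{-1}M+\nabla\varphi_\varepsilon$ is strongly monotone and vanishes at $0$. So $0$ is the unique solution.

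*Step 2. The resolvents.* Fix $r>0$ and write $u=(u',u'')\in\mathbb R^2\times\mathbb R$. As $\varepsilon\to0$, uniformly in $u$,
$$R_{rM_1}u=\varepsilon JB(u/r)+o(\varepsilon)|u|,\qquad R_{rM_2}u=(0,u'')+O(\varepsilon^2)|u|.\tag{3.10}$$
By homogeneity we may assume $\|u\|=1$, so that both returned points have norm at most one.

The first point solves $x=(\varepsilon/r)B(u-Jx)$. Hence $x=O(\varepsilon)$, and then $x=\varepsilon B(u/r)+O(\varepsilon^2)$. Homogeneity and uniform continuity of $J$ on bounded sets give the first formula.

The second point solves $J(y,t)+r\beta_\varepsilon(y,0)=u$. So $J_2(y,t)=u''$, and $|y|\le\beta_\varepsilon^{-1/2}$ for small $\varepsilon$. This gives the second formula.

*Step 3. An invariant cone.* Write $z=(z',z'')\in(\mathbb R^2)^m\times\mathbb R^m$, and put
$$Tz=(T_0z',T_1z''),\qquad Qz=(Q_0z',Q_1z''),$$
$$y(z)=Db_0z',\qquad W(z)=U(y(z)).$$
Since $T^n\to Q$, there are a seminorm $F$ comparable to $|z-Qz|$ and a constant $\rho<1$ with $F(Tz)\le\rho F(z)$. Define
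$$\mathcal K=\{z:F(z)<\sqrt\varepsilon\,W(z),\ \ |Qz|<KW(z)\}.$$
As $b_0\ne0$, this open cone is nonempty for all large $K$, independently of $\varepsilon$. On it, $|z|$ is comparable to $W(z)$. In the following estimates $K$ is fixed, $z\in\mathcal K$, $y=y(z)$, and $\varepsilon\to0$.

By (3.10) and induction over the calls, formulas (3.6) hold up to $O(\varepsilon^2)|z|$. They apply with $j=0$ in the first two coordinates and with $j=1$ in the third. Also $\eta_k=O(\varepsilon)|z|$ for $k\in\mathcal I$. Proposition 3.4 gives, for these calls,
$$u_k/r_k=(b_0z',0)+O(\sqrt\varepsilon)W(z).$$
Therefore
$$\eta_k=\varepsilon J(y,\theta(y))+o(\varepsilon)W(z).\tag{3.11}$$

Let $|z^+-\mathcal Tz|\le\varepsilon^2|z|$. Since $b_0T_0=b_0$, (3.6) and (3.11) yield
$$y(z^+)=y+\varepsilon\kappa(\Omega-\delta I)J_1(y,\theta(y))+o(\varepsilon)W(z).$$
For small $\varepsilon$, (3.8) now implies
$$W(z^+)\ge(1+\varepsilon\kappa c/2)W(z).\tag{3.12}$$

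Again by (3.11), for small $\varepsilon$,
$$F(z^+)\le(\rho\sqrt\varepsilon+C_0\varepsilon)W(z),\qquad|Qz^+|\le(K+C_0\varepsilon)W(z).\tag{3.13}$$
The constant $C_0$ can be chosen independently of $K$, because $K$ affects only the $o(\varepsilon)$ terms. First take $K>2C_0/(\kappa c)$ large enough that the cone is nonempty. Then take $\varepsilon$ small. Estimates (3.12) and (3.13) show that $z^+\in\mathcal K$. Thus $\mathcal T$ is expanding, and Lemma 2.7 applies. ∎

We record three consequences.

**Corollary 3.7.** *If $\dim E\ge3$, the following are equivalent.*

1. *$E$ is a Hilbert space.*
2. *The Douglas–Rachford scheme (1.3), with output $R_1z$, is convergent in $E$.*
3. *Some frugal scheme, with any finite memory, is convergent in $E$.*
4. *Some coherent scheme is convergent in $E$.*
5. *For the Douglas–Rachford scheme, (2.1) with $u=z_1$ converges strongly whenever $M_1+M_2$ has a zero, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

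*Proof.* Statement (1) implies (2) by [3]. It implies (5) by [18], since the Douglas–Rachford operator is then an average of the identity and a nonexpansive mapping. Clearly (2) implies (3), and (3) implies (4). Lemma 2.6 with $d=1$ and Theorem 3.6 show that (4) implies (1). Finally, outside Hilbert space, Theorem 3.6 and (D1) with $\alpha_n=\bar\alpha/n$ contradict (5). ∎

**Corollary 3.8.** *For $1<p<\infty$, $p\ne2$, no scheme is convergent in $L^p[0,1]$.*

*Proof.* Four independent standard Gaussian variables span a Euclidean subspace of the dual. Apply Lemma 2.6 and Theorem 3.3. ∎

The next result covers anchoring at the starting point, as in (1.2), without requiring the weights to be small.

**Corollary 3.9.** *Let $E$ be a complex non-Hilbert space, or real $L^p[0,1]$ with $p\ne2$. For every scheme convergent in $\mathbb R^4$ and every sequence $\alpha_n\in[0,1)$ tending to zero, there are two subspaces and a state $u=z_1$ such that (2.1), applied to their normal cones, grows geometrically.*

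*Proof.* These spaces contain a suitable $Z$ isometrically. With $\pi_n$ as in (2.3), the function
$$\Psi(\lambda)=1+\sum_{k\ge1}\frac{\alpha_k}{\pi_{k+1}}\lambda^{-k}$$
is holomorphic and not identically zero on $|\lambda|>1$. So it has at most countably many zeros there. Each of them is an eigenvalue of $G(t)$ for at most countably many $t$, because $\det(\lambda I-G(0))\ne0$.

Start with the unstable pair in the proof of Theorem 3.3, and move $e_2$ continuously to $e_1$. Then $\sigma$ takes uncountably many values in every neighborhood of its initial nonzero value. Having spectral radius greater than one is an open condition. We can therefore choose a pair for which $\mathcal T$ has an eigenvalue $\lambda$ with $|\lambda|>1$ and $\Psi(\lambda)\ne0$.

Let $u=z_1$ restrict to a corresponding eigenvector. By (2.3),
$$z_n|_Z=\pi_n\lambda^{n-1}\big(\Psi(\lambda)+o(1)\big)z_1|_Z.$$
Since $\pi_n^{1/n}\to1$, the result follows. ∎

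*Remark 3.10.* A fixed-coefficient method for three or more operators becomes a scheme when the additional operators are zero. This holds whether they enter by resolvents or by forward evaluations. The results therefore apply to the dual-space versions of the methods in [4–6], and to (1.1) with $A=0$. Inserting $\Pi_C$, as in (1.2), has no effect on our examples, because $(J\Pi_CJ^{-1}\xi)|_C=\xi|_C$ for a subspace $C$.

## 4. Examples and Numerical Results

**Example 4.1.** Let $E=\mathbb C^2$ with $\|x\|^4=|x_1|^4+|x_2|^4$. Apply (1.3) to
$$L_1=\mathbb C(1,1),\qquad L_2=\mathbb C(1,1+i).$$
Here $[y,x]=\|x\|^{-2}\sum_jy_j\bar x_j|x_j|^2$. Consequently,
$$1-\sigma=\frac{(2+i)(3-2i)}{10}=\frac{8-i}{10},\qquad t^2=\frac{-3+2i}{13}.$$
For this scheme, (3.1) gives
$$G(t)=\frac1{1-t^2}\begin{pmatrix}1&-t\\-t&1\end{pmatrix},$$
with eigenvalues $1/(1\pm t)$. Choose $\operatorname{Re}t>0$. Since
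$$(2\operatorname{Re}t)^2=\frac{2(\sqrt{13}-3)}{13}>\frac1{13}=|t|^4,$$
the eigenvalue $\lambda=1/(1-t)$ satisfies $|\lambda|>1$. Numerically, $|\lambda|\approx1.01424$.

Start at a corresponding eigenvector. The plain iteration gives $z_n=\lambda^{n-1}z_1$. With $u=z_1$ and $\alpha_n=1/(n+1)$, iteration (2.1) gives
$$z_n=\frac{\lambda^n-1}{n(\lambda-1)}z_1.$$

**Table 1.** Values of $\|z_n\|/\|z_1\|$ from these formulas, to two significant digits.

| $n$ | No anchor | $\alpha_n=1/(n+1)$ |
|---|---|---|
| 500 | $1.2\times10^3$ | $4.4$ |
| 1000 | $1.4\times10^6$ | $2.6\times10^3$ |
| 2000 | $1.9\times10^{12}$ | $1.8\times10^9$ |

**Example 4.2.** In real $\ell_p^3$ with $p\ne2$, the mapping $M$ of Theorem 3.6 can be taken linear. Let $w$ and $a$ be the unit vectors in the directions $(1,2,0)$ and $(2^{p-1},-1,0)$. Then $\langle a,Jw\rangle=0$, whereas $q=\langle w,Ja\rangle$ is a positive multiple of $2^{(p-1)^2}-2\ne0$.

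In the basis $a,e_3$ of $\ker Jw$,
$$J_2(y,0)=q\,\|y\|_p^{2-p}|y_1|^{p-1}\operatorname{sgn}y_1.$$
Along $\Gamma$, the coordinate $y_2$ increases where $y_1>0$ and decreases where $y_1<0$. Hence $\theta_0(y)=qy_2$ satisfies (3.9). Using this function in Proposition 3.5 makes $\theta$, $B$ and $M$ linear.

## 5. Conclusion

Forming linear combinations in the dual space gives a strongly convergent method when the resolvent of the whole problem is available [1]. We have shown that the same rule fails for two separate resolvents. In dimension at least three, the existence of a convergent frugal scheme characterizes Hilbert spaces. In $L^p[0,1]$ with $p\ne2$, no finite amount of additional memory or additional calls restores convergence.

*Remark 5.1.* The results concern schemes in the sense of Definition 2.1. They do not exclude adaptive methods such as [9], or methods that also form linear combinations in $E$. We have not settled the case of real dimension two, or that of noncoherent schemes in real spaces outside the hypothesis of Theorem 3.3.
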